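\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pn}{\hat\pi_n}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}

\title{On the Convergence of the Empirical Distribution\\ of a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the total variation distance between the empirical and the stationary distributions of an irreducible, positive recurrent Markov chain on a countable set, with no assumption on mixing. Its mean is governed by an explicit sum involving commute times. This sum is sharp up to universal constants for every lazy chain, reversible or not, and gives the exact order of convergence for every chain with infinitely many states. Beyond a multiple of this sum, the distance has essentially the same tail as the error in the frequency of the worst single set. Thus every deviation inequality for one set at a time extends to all sets at once, with an arbitrarily small loss in the exponent.
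\end{abstract}

\section{Introduction}
A long trajectory of a Markov chain is often the only access one has to its stationary distribution, and one would like to know how good the resulting approximation is. Let $X_0,X_1,\ldots$ be an irreducible, positive recurrent chain on a countable set $\Omega$ with at least two points. Denote its transition matrix by $Q$ and its stationary distribution by $\pi$, and put
\[
\pn(x)=\frac1n\sum_{t=0}^{n-1}\one_{\{X_t=x\}},\qquad
J_n=\nrm{\pn-\pi}_1=2\sup_{A\subseteq\Omega}\bigl(\pi(A)-\pn(A)\bigr).
\]
The ergodic theorem gives $\pn(x)\to\pi_x$ almost surely, and Scheff\'e's lemma upgrades this to $J_n\to0$. Neither supplies a rate.

For independent samples the rate is known. Devroye \cite{Dev} treated finite $\Omega$, and Berend and Kontorovich \cite{BK} the general case. In terms of
\[
I_n=\sum_{\pi_x<1/n}\pi_x+\frac1{\sqrt n}\sum_{\pi_x\ge1/n}\sqrt{\pi_x},
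\]
the results of \cite{BK} give
\begin{equation}\label{eq:BK}
P(J_n>2I_n+\eps)\le\exp(-n\eps^2/2),\qquad \E J_n\ge \frac{I_n}4-\frac1{\sqrt n}.
\end{equation}
Two features of (\ref{eq:BK}) stand out. The mean is identified for every distribution. Moreover, although $J_n$ is a supremum over all sets, its deviations obey the bound that Hoeffding's inequality gives for just one. Data-dependent versions appear in \cite{CKW}.

For Markov chains, Levental \cite{Lev} characterized, through passage times, when the central limit theorem holds uniformly over the subsets of $\Omega$. This is an asymptotic statement about the regime in which $J_n$ has order $n^{-1/2}$. Finite-sample bounds were obtained by Kontorovich and Weiss \cite{KW} and improved in \cite[Proposition 2.19 and Section 3]{Pau}. Here and below, $c$ and $C$ are positive universal constants whose values may change between statements.

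\begin{lemma}[Paulin]\label{lem:paulin}
If the chain has a finite mixing time $t_{\rm mix}$, then
\[
P(|J_n-\E J_n|\ge\eps)\le2\exp\left(-\frac{n\eps^2}{18\,t_{\rm mix}}\right).
\]
If it is stationary and reversible with spectral gap $\gamma>0$, then
$\E J_n\le C\sum_x\min\{\pi_x,\sqrt{\pi_x/(\gamma n)}\}$.
\end{lemma}

These hypotheses are restrictive when $\Omega$ is infinite. A chain on $\N$ with bounded jumps has $t_{\rm mix}=\infty$, and if $\pi$ has polynomial tails then it has no spectral gap either. The second bound can also be far from the truth on a finite space. For the lazy walk on a cycle of length $m$, it is vacuous until $n$ has order $m^3$, whereas $m^2$ is the correct order. Spectral methods give good deviation bounds for a single set \cite{LP,FJS} and for certain vector-valued sums \cite{NRR}, but again in terms of a gap.

We recover both features of (\ref{eq:BK}) without a mixing time, a spectral gap or reversibility.

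\section{Main results}
For $A\subseteq\Omega$, let $\tau_A=\min\{t\ge0:X_t\in A\}$ and $\tau_A^+=\min\{t\ge1:X_t\in A\}$. A subscript on $P$ or $\E$ specifies the initial state or distribution. When there is none, the initial distribution is arbitrary. The chain is \emph{lazy} if $Q(x,x)\ge1/2$ for all $x$.

Our bounds are expressed through the commute times $\kappa(x,y)=\E_x\tau_y+\E_y\tau_x$, which are finite and form a metric on $\Omega$. Summing over ordered pairs of states, define
\[
\alpha_n=\sum_{\kappa(x,y)>n}\pi_x\pi_y,\qquad
\beta_n=\frac1{\sqrt n}\sum_{\kappa(x,y)\le n}\pi_x\pi_y\sqrt{\kappa(x,y)},\qquad
\Lambda_n=\alpha_n+\beta_n .
\]
For independent samples, $\kappa(x,y)=1/\pi_x+1/\pi_y$ when $x\ne y$, so that $I_n-n^{-1/2}\le\Lambda_n\le2I_n$. For reversible chains, $\kappa$ is the effective resistance. Its role in controlling differences of local times is familiar from the study of cover times \cite{KKLV,DLP}.

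\begin{theorem}\label{thm:mean}
For all $n\in\N$:
\begin{itemize}
\item[(i)] $\E_\pi J_n\le3\Lambda_n$. Moreover, $\Lambda_n\to0$ as $n\to\infty$.
\item[(ii)] If the chain is lazy, then $\E J_n\ge c\Lambda_n$. If it is reversible, then $\E J_n\ge c\Lambda_n-n^{-1/2}$.
\item[(iii)] If $\Omega$ is infinite, then $\E J_n\ge c_Q\Lambda_n$, where $c_Q>0$ depends only on $Q$.
\end{itemize}
\end{theorem}

For the lazy walk on the cycle, this gives $\E_\pi J_n\asymp\min\{1,m/\sqrt n\}$. For an example outside the scope of Lemma \ref{lem:paulin}, take the nearest-neighbor Metropolis chain on $\N$ with target $\pi_j\propto j^{-s}$, $s>1$. Here $\kappa(1,j)\asymp j^{s+1}$ for $j\ge2$, and with constants depending on $s$,
\[
\E_\pi J_n\asymp
\begin{cases}
n^{-(s-1)/(s+1)},&1<s<3,\\
n^{-1/2}\log (n+1),&s=3,\\
n^{-1/2},&s>3.
\end{cases}
\]

We turn to deviations. At this level of generality they may be exponentially rare, polynomially rare, or worse, so we compare them with the deviations of a single set. Put
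\[
\delta_n(\eps)=\sup_{A\subseteq\Omega}P\bigl(\pi(A)-\pn(A)>\eps/2\bigr).
\]
Clearly $P(J_n>\eps)\ge\delta_n(\eps)$. Our main result nearly reverses this inequality.

\begin{theorem}\label{thm:tail}
For every chain, every initial distribution, and all $n\in\N$, $\eps>0$ and $\theta\in(0,1)$,
\[
P\bigl((1-\theta)J_n>C\theta^{-3}\Lambda_n+\eps\bigr)\le\frac{46}\theta\,\delta_n(\eps)^{1-\theta}.
\]
\end{theorem}

Any scalar inequality may now be substituted for $\delta_n$. For instance, let $\lambda$ be the norm of $Q$ on the mean-zero functions in $L^2(\pi)$. If $\lambda<1$ and the chain is stationary, Hoeffding's inequality for Markov chains \cite[Theorem 1]{FJS} gives $\delta_n(\eps)\le\exp(-\frac{1-\lambda}{1+\lambda}\,n\eps^2/2)$. Hence:

\begin{cor}\label{cor:gap}
If $\lambda<1$, then for all $n\in\N$, $\eps>0$ and $\theta\in(0,1)$,
\[
P_\pi\bigl((1-\theta)J_n>C\theta^{-3}\Lambda_n+\eps\bigr)
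\le\frac{46}\theta\exp\left(-(1-\theta)\,\frac{1-\lambda}{1+\lambda}\cdot\frac{n\eps^2}2\right).
\]
\end{cor}

The mixing time has been replaced by the relaxation time, and for $\lambda=0$ the exponent tends to that of (\ref{eq:BK}) as $\theta\to0$. For a finite lazy reversible chain with eigenvalues $1=\lambda_1>\lambda_2\ge\cdots$, the eigentime identity \cite[Chapter 3]{AF} states that $\sum_{x,y}\pi_x\pi_y\kappa(x,y)=2\sum_{i\ge2}(1-\lambda_i)^{-1}$. By Jensen's inequality and Corollary \ref{cor:gap}, we then have $P_\pi(J_n>\eps)\le\delta$ as soon as
\[
n\ge\frac C{\eps^2}\left(\sum_{i\ge2}\frac1{1-\lambda_i}+\frac{\log(1/\delta)}{1-\lambda_2}\right).
\]

Theorem \ref{thm:tail} follows from a stronger fact: a short list of sets, drawn up before the chain is run, almost always contains a near-maximizer of $\pi(A)-\pn(A)$.

\begin{theorem}\label{thm:list}
For every chain and all $n,k\in\N$ and $\theta\in(0,1)$, there is a family $\mathcal A$ of at most $(41/\theta)^k$ finite subsets of $\Omega$ with the following property. For every initial distribution and every $u>0$, with probability at least $1-5e^{-u}$,
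\[
(1-\theta)J_n\le2\max_{A\in\mathcal A}\bigl(\pi(A)-\pn(A)\bigr)+\frac C\theta\left(1+\frac uk\right)\Lambda_n .
\]
\end{theorem}

The term $\Lambda_n$ is needed, unless the chain contains a nearly deterministic cyclic motion. To be precise, call a pair $x\ne y$ \emph{rigid} if
\[
P_x(\tau_y<\tau_x^+)+P_y(\tau_x<\tau_y^+)>3/2,
\]
so that visits to $x$ and $y$ tend to alternate. Let $\rho_n$ be the contribution of the rigid pairs to $\Lambda_n$.

\begin{prop}\label{prp:lower}
For every chain, every initial distribution and all $n\in\N$,
\[
P\bigl(J_n\ge c(\Lambda_n-\rho_n)\bigr)\ge c .
\]
We have $\rho_n=0$ for lazy chains, $\rho_n\le\sqrt{8/n}$ for reversible chains, and $\rho_n\le\sqrt2\,I_n$ for all chains.
\end{prop}

Together, the last two results determine all moments of $J_n$ for a lazy chain, up to universal constants, in terms of $\Lambda_n$ and the moments for single sets.

\begin{cor}\label{cor:mom}
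For $r\ge1$, let $W_{n,r}=\sup_{A}(\E|\pn(A)-\pi(A)|^r)^{1/r}$. Then
\[
c\,(\Lambda_n-\rho_n+W_{n,r})\le(\E J_n^r)^{1/r}\le C\,(\Lambda_n+W_{n,r}).
\]
\end{cor}

This is a comparison of strong and weak moments, of the kind studied in \cite{LS} for vectors with independent coordinates.

\begin{rem*}
The correction $\rho_n$ cannot be dropped: for the deterministic rotation of $m$ points, $J_n=0$ whenever $m$ divides $n$. Note also that, unlike Lemma \ref{lem:paulin}, Theorem \ref{thm:tail} bounds deviations above a multiple of $\Lambda_n$, and not about the exact mean. We have not tried to optimize the constants.
\end{rem*}

To prove Theorem \ref{thm:list}, we cut the trajectory at its visits to $k$ well-chosen states. The numbers of these visits predict the whole empirical distribution, through a linear map, up to an error of order $\Lambda_n$. If all the pieces are short, a larger error has probability exponentially small in $k$, and this pays for a union bound in dimension $k$. The states are supplied by the following lemma, in which $\tau_\emptyset=\infty$.

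\begin{lemma}\label{lem:net}
Let $(a_y)_{y\in\Omega}$ be nonnegative weights with finite support, and let $b>0$. There is a subset $F$ of the support such that
\[
|F|\le\frac{128}b\sum_ya_y
\qquad\text{and}\qquad
\sum_ya_yP_w(\tau_y<\tau_F)\le b\quad\text{for all }w\in\Omega.
\]
\end{lemma}

Thus $F$ is an analogue, for the range of a Markov chain, of an $\eps$-net \cite{HW}. It is essential that one set serve all starting points and that its size carry no logarithmic factor. We achieve this by resampling where a first random choice fails, an idea used in geometry by Chazelle and Friedman \cite{CF}. Random sets with controlled mean hitting times were constructed by other means in \cite{AG}.

\section{Proofs}
Write $N_y=n\pn(y)$, $\ell_y=\pn(y)/\pi_y$ and $d(x,y)=\min\{1,\sqrt{\kappa(x,y)/n}\}$. Then $d$ is a metric, and
\[
J_n=\sum_y\pi_y|\ell_y-1|,\qquad\Lambda_n=\sum_{x,y}\pi_x\pi_y\,d(x,y).
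\]
We use two standard identities (see \cite[Chapter 2]{AF}). For $x\ne y$,
\begin{equation}\label{eq:escape}
\E_x\#\{t<\tau_y:X_t=x\}=\frac1{P_x(\tau_y<\tau_x^+)}=\pi_x\kappa(x,y),
\end{equation}
and for finite nonempty $F\subseteq\Omega$ and all $y\in\Omega$,
\begin{equation}\label{eq:kac}
\sum_{z\in F}\pi_z\,\E_z\#\{t<\tau_F^+:X_t=y\}=\pi_y .
\end{equation}
Both hold for every irreducible positive recurrent chain. They express the fact that if $\sigma$ is an integrable stopping time and $X_\sigma$ has the law of $X_0$, then the expected occupation measure before $\sigma$ is invariant, and hence proportional to $\pi$.

\begin{proof}[Proof of Lemma \ref{lem:net}]
Put $|a|=\sum_ya_y$ and $U(w;a,F)=\sum_ya_yP_w(\tau_y<\tau_F)$. The latter is additive in $a$ and decreases as $F$ grows. We first find a subset $F$ of the support and a set $B\subseteq\Omega$ with
\begin{equation}\label{eq:step}
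|F|\le32|a|/b,\qquad|a\one_B|\le|a|/4,\qquad\sup_wU(w;a\one_{B^c},F)\le b .
\end{equation}
Let $s=16/b$, and place each $y$ in $F$ independently with probability $1-e^{-sa_y}$. The mean of $|F|$ is at most $s|a|$. Fix a trajectory, and list its distinct states $y_1,y_2,\ldots$ in order of first visit. We have $\tau_{y_i}<\tau_F$ exactly when none of $y_1,\ldots,y_i$ lies in $F$. The weight collected before $\tau_F$ therefore has mean
\[
\sum_ia_{y_i}\exp\bigl(-s(a_{y_1}+\cdots+a_{y_i})\bigr)\le\int_0^\infty e^{-st}\,dt=\frac b{16}.
\]
Averaging over trajectories, we see that $U(w;a,F)$ has mean at most $b/16$ for each $w$. Let $B=\{w:U(w;a,F)>b\}$. Then $|a\one_B|$ has mean at most $|a|/16$. By Markov's inequality, the first two conditions in (\ref{eq:step}) fail with probabilities at most $1/2$ and $1/4$, so some $F$ satisfies both.

The third condition is automatic. Indeed, none of the weight $a\one_{B^c}$ is collected before $\tau_{B^c}$. By the strong Markov property and the definition of $B$, the expected weight collected from that time until $\tau_F$ is at most $b$.

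Now put $a^{(1)}=a$. For $j\ge1$, apply (\ref{eq:step}) to the weights $a^{(j)}$, with $2^{-j}b$ in place of $b$, to get $F_j$ and $B_j$. Set $a^{(j+1)}=a^{(j)}\one_{B_j}$. Then $|a^{(j)}|\le4^{1-j}|a|$, whence
\[
|F_j|\le2^{-j}\cdot128|a|/b,\qquad a=\sum_{j\ge1}a^{(j)}\one_{B_j^c}.
\]
The set $F=\bigcup_jF_j$ has the required size, and $U(w;a,F)\le\sum_j2^{-j}b=b$ for all $w$.
\end{proof}

We next construct the objects needed for Theorem \ref{thm:list}. Fix $n$ and $k$, and choose a state $o$ with $\sum_y\pi_yd(o,y)\le\Lambda_n$. Let
\[
\Omega_0=\{y:\kappa(o,y)\le n\},\qquad d_y=d(o,y),\qquad a_y=n\pi_yd_y\one_{\{y\in\Omega_0\}},\qquad M=n\Lambda_n.
\]
By (\ref{eq:escape}), each $y\in\Omega_0\setminus\{o\}$ has $\pi_y\ge1/n$, so $\Omega_0$ is finite. The choice of $o$ means that
\begin{equation}\label{eq:M}
\sum_ya_y+n\pi(\Omega\setminus\Omega_0)\le M.
\end{equation}
Put $b=300M/k$. Apply Lemma \ref{lem:net} with these weights to $Q$, and also to its time reversal $Q^*(x,y)=\pi_yQ(y,x)/\pi_x$. The two resulting sets have fewer than $k$ points in total. Let $F$ be their union together with $o$, so that $o\in F\subseteq\Omega_0$ and $|F|\le k$. Finally, define
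\[
V=\Omega_0\setminus F,\qquad G(w,y)=\E_w\#\{t<\tau_F:X_t=y\},\qquad H(w)=\sum_{y\in V}G(w,y).
\]

\begin{lemma}\label{lem:green}
For all $y\in V$ and $w\in\Omega$ we have $G(y,y)\le a_yd_y$ and $H(w)\le b$. Furthermore,
\[
n\sum_{w\in V}\pi_wH(w)\le2bM.
\]
\end{lemma}

\begin{proof}
Since $o\in F$, identity (\ref{eq:escape}) gives $G(y,y)\le\pi_y\kappa(o,y)=a_yd_y$. As $G(w,y)=P_w(\tau_y<\tau_F)G(y,y)$, the choice of $F$ yields
\begin{equation}\label{eq:level}
\sum_{y\in V:\,d_y\le s}G(w,y)\le sb,\qquad w\in\Omega,\ s>0.
\end{equation}
Taking $s=1$ shows that $H\le b$.

Let $G^*$ be the analogue of $G$ for $Q^*$. Reversing paths gives $\pi_wG(w,y)=\pi_yG^*(y,w)$ for $w,y\in V$. In particular $G^*(y,y)=G(y,y)$, so (\ref{eq:level}) holds for $G^*$ too. We split the double sum according to which of $d_w,d_y$ is larger. With all indices in $V$,
\begin{align*}
n\sum_{w,y}\pi_wG(w,y)
&\le n\sum_w\pi_w\sum_{y:\,d_y\le d_w}G(w,y)+n\sum_y\pi_y\sum_{w:\,d_w\le d_y}G^*(y,w)\\
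&\le2b\sum_wn\pi_wd_w\le2bM.\qedhere
\end{align*}
\end{proof}

For $z\in F$, define $g_z\in\R^{\Omega_0}$ by $g_z(y)=\E_z\#\{t<\tau_F^+:X_t=y\}$. Consider the two random vectors
\[
D=(N_y-n\pi_y)_{y\in\Omega_0},\qquad v=\sum_{z\in F}(N_z-n\pi_z)\,g_z .
\]
The vector $v$ is our prediction of $D$ from the visits to $F$. It lies in the deterministic space $L=\operatorname{span}\{g_z:z\in F\}$, whose dimension is at most $k$.

\begin{lemma}\label{lem:resid}
Let $0<\eta\le1/20$ and $u>0$. For every initial distribution, with probability at least $1-5e^{-u}$,
\[
\nrm{D-v}_1\le4\eta\nrm v_1+\frac{2M+9bu}\eta .
\]
\end{lemma}

\begin{proof}
Let $\sigma_1<\sigma_2<\cdots$ be the times at which the chain is in $F$, and let $Z_i=X_{\sigma_i}$. Let $\omega_i\in\R^{\Omega_0}$ count the visits to each state during $[\sigma_i,\sigma_{i+1})$, and put
\[
\xi_i=\omega_i-g_{Z_i},\qquad S_i=\xi_1+\cdots+\xi_i .
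\]
Each $\xi_i$ vanishes on $F$, and has mean zero given the trajectory up to time $\sigma_i$.

The number of visits to $F$ before time $n$ is $K=\sum_{z\in F}N_z$, and $\sigma_{K+1}$ is the first visit at or after time $n$. Let $\omega',\omega''\in\R^{\Omega_0}$ count the visits during $[0,\sigma_1)$ and $[n,\sigma_{K+1})$, respectively. On $\Omega_0$ we have $N=\omega'+\sum_{i\le K}\omega_i-\omega''$, even when $K=0$. Also $n\pi=\sum_{z\in F}n\pi_zg_z$ there, by (\ref{eq:kac}). Therefore
\begin{equation}\label{eq:decomp}
D-v=S_K+\omega'-\omega''.
\end{equation}

We begin with moment bounds, following Kac's method. Let $T=\#\{t<\tau_F:X_t\in V\}$. For $r\in\N$,
\[
T^r\le r!\sum_{t_1\le\cdots\le t_r<\tau_F}\ \prod_{j=1}^r\one_{\{X_{t_j}\in V\}}.
\]
Sum over $t_r,t_{r-1},\ldots$ in turn, using the Markov property and $H\le b$. This gives $\E_wT^r\le r!\,b^r$, and so $\E_we^{T/(2b)}\le2$, for every $w$. Applying this at times $0$ and $n$, we get
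\begin{equation}\label{eq:ends}
P\bigl(\nrm{\omega'}_1+\nrm{\omega''}_1>4bu\bigr)\le4e^{-u}.
\end{equation}
The same expansion applies to an excursion from $z\in F$. If we keep the factor $H(X_{t_1})$ produced by the sum over $t_2$, it gives the first bound below. Applied to the visits to one state $y\in V$, it gives the second:
\[
\E_z\nrm{\omega_1}_1^r\le r!\,b^{r-2}\sum_{y\in V}g_z(y)H(y)\quad(r\ge2),\qquad
\E_z\omega_1(y)^2\le2g_z(y)G(y,y).
\]
Define
\[
\varphi(z)=\sum_{y\in V}g_z(y)\left(d_y+\frac{H(y)}b\right),\qquad z\in F.
\]
We have $\E_z\nrm{\xi_1}_1^r\le2^r\E_z\nrm{\omega_1}_1^r$ and $\E_z\xi_1(y)^2\le\E_z\omega_1(y)^2$. Since $a_y>0$ and $G(y,y)\le a_yd_y$ on $V$, it follows that
\begin{equation}\label{eq:xi}
\E_z\nrm{\xi_1}_1^r\le r!\,(2b)^r\,\frac{\varphi(z)}b\quad(r\ge2),\qquad
\sum_{y\in V}\frac{\E_z\xi_1(y)^2}{2a_y}\le\varphi(z).
\end{equation}

To control $S_i$, we smooth the $\ell_1$ norm and form an exponential supermartingale, in the spirit of the arguments for smooth spaces in \cite{Pin}. Let
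\[
\Psi(s)=\sum_{y\in V}\sqrt{s_y^2+(a_y/\eta)^2}.
\]
Then $\nrm{S_i}_1\le\Psi(S_i)$ and $\Psi(0)\le M/\eta$. The $y$th summand is $1$-Lipschitz, and its second derivative is at most $\eta/a_y$. Hence $\Delta_i=\Psi(S_i)-\Psi(S_{i-1})$ satisfies
\[
|\Delta_i|\le\nrm{\xi_i}_1,\qquad
\Delta_i\le\nabla\Psi(S_{i-1})\cdot\xi_i+\eta\sum_{y\in V}\frac{\xi_i(y)^2}{2a_y}.
\]
Put $\nu=\eta/(8b)$. Condition on the trajectory up to time $\sigma_i$. By (\ref{eq:xi}), the conditional expectation of $e^{\nu\Delta_i}$ is at most
\[
1+\nu\eta\,\varphi(Z_i)+\frac{\varphi(Z_i)}b\sum_{r\ge2}(2b\nu)^r
\le1+(\nu\eta+8b\nu^2)\varphi(Z_i)\le e^{2\nu\eta\varphi(Z_i)}.
\]
Thus $\exp\bigl(\nu\sum_{j\le i}(\Delta_j-2\eta\varphi(Z_j))\bigr)$, $i\ge0$, is a nonnegative supermartingale starting at $1$. By the maximal inequality, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:ville}
\nrm{S_i}_1\le\frac{M+8bu}\eta+2\eta\sum_{j\le i}\varphi(Z_j)\qquad\text{for all }i\ge0.
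\end{equation}

It remains to bound the last sum at $i=K$. We have $\sum_{z\in F}N_zg_z(y)=n\pi_y+v_y$ and $0\le d_y+H(y)/b\le2$. So (\ref{eq:M}) and Lemma \ref{lem:green} give
\[
\sum_{j\le K}\varphi(Z_j)=\sum_{y\in V}(n\pi_y+v_y)\left(d_y+\frac{H(y)}b\right)\le3M+2\nrm v_1 .
\]
Combining this with (\ref{eq:decomp}), (\ref{eq:ends}) and (\ref{eq:ville}), we find that with probability at least $1-5e^{-u}$,
\[
\nrm{D-v}_1\le4\eta\nrm v_1+\frac{M+8bu}\eta+6\eta M+4bu .
\]
The lemma follows because $\eta\le1/20$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:list}]
Let $\eta=\theta/20$. By the volume argument, the unit $\ell_1$ sphere of $L$ has an $\eta$-net with at most $(1+2/\eta)^k\le(41/\theta)^k$ points. Let $\mathcal A$ consist of the sets $\{y\in\Omega_0:e_y<0\}$, as $e$ ranges over this net. The family depends neither on the initial distribution nor on $u$.

Write $R=(2M+9bu)/\eta$, and suppose that the event of Lemma \ref{lem:resid} occurs. Since $\nrm D_1\le nJ_n$ and $4\eta\le1/5$, we have
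\begin{equation}\label{eq:v}
\nrm v_1\le\tfrac54(nJ_n+R).
\end{equation}
Choose $e$ in the net such that $v'=\nrm v_1e$ satisfies $\nrm{v-v'}_1\le\eta\nrm v_1$, and let $A\in\mathcal A$ be the corresponding set. As $v'\le0$ on $A$ and $v'\ge0$ on $\Omega_0\setminus A$,
\[
\sum_{y\in\Omega_0}(-D_y)_++\sum_{y\in A}D_y
=\sum_{y\in A}(D_y)_++\sum_{y\in\Omega_0\setminus A}(-D_y)_+
\le\nrm{D-v'}_1\le5\eta\nrm v_1+R .
\]
Now $nJ_n/2=\sum_{y\in\Omega}(n\pi_y-N_y)_+$, and by (\ref{eq:M}) the states outside $\Omega_0$ contribute at most $M$ to this sum. Therefore
\[
nJ_n/2\le n\bigl(\pi(A)-\pn(A)\bigr)+5\eta\nrm v_1+R+M.
\]
Using (\ref{eq:v}) and $M\le R/40$, we obtain
\[
J_n\le2\bigl(\pi(A)-\pn(A)\bigr)+13\eta J_n+3R/n .
\]
Finally, $13\eta\le\theta$ and $R/n=20\theta^{-1}(2+2700u/k)\Lambda_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
We may assume that $\delta_n(\eps)<1$. Take $\delta$ with $\delta_n(\eps)<\delta<1$, and apply Theorem \ref{thm:list} with
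\[
u=\log(1/\delta),\qquad k=\left\lceil\frac{\theta u}{\log(41/\theta)}\right\rceil .
\]
Then $u/k\le\theta^{-1}\log(41/\theta)\le4\theta^{-2}$ and $|\mathcal A|\le(41/\theta)\delta^{-\theta}$. By the union bound over $\mathcal A$, the probability in question is at most $|\mathcal A|\delta+5\delta\le(46/\theta)\delta^{1-\theta}$. Let $\delta$ decrease to $\delta_n(\eps)$.
\end{proof}

The lower bounds rest on the following estimate for two states.

\begin{lemma}\label{lem:pair}
If the pair $x\ne y$ is not rigid, then for every initial distribution,
\[
P\left(|\ell_x-1|+|\ell_y-1|\ge\frac{d(x,y)}{400}\right)\ge10^{-4}.
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(x,y)$, $\mu_x=1/\pi_x$ and $\mu_y=1/\pi_y$. By (\ref{eq:escape}), both $\mu_x$ and $\mu_y$ are at most $\kappa$, and the hypothesis reads $\mu_x+\mu_y\le3\kappa/2$.

Condition on the trajectory up to its first visit to $\{x,y\}$. By symmetry, we may suppose that this visit is to $x$. Let $\zeta_i$ be the number of visits to $y$ between the $i$th and $(i+1)$st visits to $x$. Then $N_y\le\zeta_1+\cdots+\zeta_{N_x}$, and the $\zeta_i$ are independent with
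\[
P(\zeta_i\ge r)=\frac{\mu_x}\kappa\left(1-\frac{\mu_y}\kappa\right)^{r-1},\qquad r\ge1.
\]
Let $s=d(x,y)/400$ and $j=\lfloor(1+s)n/\mu_x\rfloor$, and let $B$ be the event $|\ell_x-1|+|\ell_y-1|<s$. On $B$ we have $(1-s)n/\mu_x<N_x\le j$. So either $B$ is empty, or $n/2\le j\mu_x\le3n/2$, which we now assume. On $B$ we also have
\begin{equation}\label{eq:zeta}
\mu_y(\zeta_1+\cdots+\zeta_j)\ge\mu_yN_y>(1-s)n .
\end{equation}
In particular, one of $\zeta_1,\ldots,\zeta_j$ is positive. If $\kappa\ge3n$, this gives $P(B)\le j\mu_x/\kappa\le1/2$.

Suppose then that $\kappa<3n$. Put $Y_i=\mu_x-\mu_y\zeta_i$, $Y=Y_1+\cdots+Y_j$ and $\sigma^2=\E Y^2$. The moments of the geometric distribution give
\[
\E Y_i=0,\qquad
\E Y_i^2=\mu_x(2\kappa-\mu_x-\mu_y)\ge\frac{\mu_x\kappa}2,\qquad
\E Y_i^4\le\mu_x^4+\mu_y^4\,\E\zeta_i^4\le25\mu_x\kappa^3 .
\]
Hence $\sigma^2\ge j\mu_x\kappa/2\ge n\kappa/4\ge\kappa^2/12$, and
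\[
\E Y^4\le3\sigma^4+25j\mu_x\kappa^3\le3\sigma^4+50\kappa^2\sigma^2\le625\sigma^4 .
\]
By H\"older's inequality, $\E|Y|\ge\sigma^3/\sqrt{\E Y^4}\ge\sigma/25$. Since $Y$ is centered, the Cauchy--Schwarz inequality gives
\[
\frac\sigma{50}\le\E Y_+\le\frac\sigma{100}+\sigma\sqrt{P(Y\ge\sigma/100)},
\]
so $P(Y\ge\sigma/100)\ge10^{-4}$. On $B$, however, (\ref{eq:zeta}) forces $Y<2sn\le\sqrt{n\kappa}/200\le\sigma/100$.
\end{proof}

For the next two proofs, fix $x\ne y$ and let $h(w)=P_w(\tau_x<\tau_y)$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. The function $h$ is harmonic outside $\{x,y\}$, and (\ref{eq:escape}) gives
\begin{equation}\label{eq:h}
h-Qh=\frac1{\kappa(x,y)}\left(\frac{\one_x}{\pi_x}-\frac{\one_y}{\pi_y}\right),\qquad
\langle h,h-Qh\rangle=\frac1{\kappa(x,y)} .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prp:lower}]
Let $Z$ be the sum of $\pi_x\pi_yd(x,y)$ over those non-rigid ordered pairs for which the event of Lemma \ref{lem:pair} occurs. Then $0\le Z\le\Lambda_n-\rho_n$ and $\E Z\ge2c_0(\Lambda_n-\rho_n)$, where $c_0=10^{-4}/2$. It follows that $P(Z\ge c_0(\Lambda_n-\rho_n))\ge c_0$. This proves the first claim, because
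\[
2J_n=\sum_{x,y}\pi_x\pi_y\bigl(|\ell_x-1|+|\ell_y-1|\bigr)\ge Z/400 .
\]

In a lazy chain $P_x(\tau_y<\tau_x^+)\le1/2$ for all $x\ne y$, so no pair is rigid. In any chain, both escape probabilities of a rigid pair exceed $1/2$, and (\ref{eq:escape}) yields
\begin{equation}\label{eq:rigid}
\max\{1/\pi_x,1/\pi_y\}\le\kappa(x,y)<2\min\{1/\pi_x,1/\pi_y\}.
\end{equation}
Thus $\rho_n\le\sum_y\pi_y\min\{1,\sqrt{2/(n\pi_y)}\}\le\sqrt2\,I_n$.

For a reversible chain we use a standard lower bound on effective resistance (compare \cite{CFS}). Suppose that $Q(x,y)\le1/2$ and $Q(y,x)\le1/2$. Let $f=\one_x/\pi_x-\one_y/\pi_y$ and $\mu=1/\pi_x+1/\pi_y$. Then
\[
\langle f,f-Qf\rangle\le\mu+\frac{Q(x,y)}{\pi_y}+\frac{Q(y,x)}{\pi_x}\le\frac{3\mu}2 .
\]
The form $(f,h)\mapsto\langle f,h-Qh\rangle$ is symmetric and positive semidefinite. By (\ref{eq:h}) and the Cauchy--Schwarz inequality,
\[
\frac{\mu^2}{\kappa(x,y)^2}=\langle f,h-Qh\rangle^2\le\frac{3\mu}{2\kappa(x,y)} .
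\]
So $\mu\le3\kappa(x,y)/2$, and the pair is not rigid. Every rigid pair can therefore be ordered so that $Q(x,y)>1/2$, and each $x$ has at most one such partner $y$. For that partner, (\ref{eq:rigid}) gives $\pi_yd(x,y)\le\sqrt{2/n}$. Counting both orders, $\rho_n\le2\sum_x\pi_x\sqrt{2/n}=\sqrt{8/n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Since $\sum_y\pi_y\ell_y=1$, we have $J_n\le\sum_{x,y}\pi_x\pi_y|\ell_x-\ell_y|$. For the bound in (i), it thus suffices to show that $\E_\pi|\ell_x-\ell_y|\le3d(x,y)$ for $x\ne y$. Write $\kappa=\kappa(x,y)$. If $\kappa>n$, this follows from $\E_\pi\ell_x=\E_\pi\ell_y=1$. Otherwise, sum (\ref{eq:h}) along the trajectory:
\[
\frac n\kappa(\ell_x-\ell_y)=h(X_0)-h(X_n)+\sum_{t=0}^{n-1}\bigl(h(X_{t+1})-Qh(X_t)\bigr).
\]
The summands are martingale differences. Under $P_\pi$, each has variance
\[
\langle h,h\rangle-\langle Qh,Qh\rangle\le2\langle h,h-Qh\rangle=2/\kappa.
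\]
As $0\le h\le1$, we get $\E_\pi|\ell_x-\ell_y|\le\kappa/n+\sqrt{2\kappa/n}\le3\sqrt{\kappa/n}$. That $\Lambda_n\to0$ follows by dominated convergence.

Proposition \ref{prp:lower} implies $\E J_n\ge c(\Lambda_n-\rho_n)$, and (ii) follows from the bounds on $\rho_n$.

For (iii), fix a state $x$ and let $B=\{y:\pi_y\le\pi_x/2\}$. The complement of $B$ is finite, so $B$ is nonempty. Put $\Sigma_n=\sum_{y\in B}\pi_yd(x,y)$, and note that $\Sigma_n\ge\pi(B)/\sqrt n$. By (\ref{eq:rigid}), no $y\in B$ forms a rigid pair with $x$, whence $\Lambda_n-\rho_n\ge\pi_x\Sigma_n$. On the other hand, the triangle inequality for $d$ gives
\[
\Lambda_n\le2\sum_y\pi_yd(x,y)\le2\Sigma_n+\frac2{\sqrt n}\max_{y\notin B}\sqrt{\kappa(x,y)} .
\]
The right-hand side is at most $\Sigma_n$ times a constant independent of $n$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mom}]
The lower bound follows from Proposition \ref{prp:lower} and the inequality $J_n\ge2|\pn(A)-\pi(A)|$. For the upper bound, apply Theorem \ref{thm:list} with $\theta=1/2$ and $k=\lceil r\rceil$, and let $C$ be its constant. Put
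\[
Z=\max_{A\in\mathcal A}|\pn(A)-\pi(A)|,\qquad Y=(J_n/2-2Z-2C\Lambda_n)_+ .
\]
Then $(\E Z^r)^{1/r}\le82^{k/r}W_{n,r}\le82^2W_{n,r}$. Also $P(Y>2C\Lambda_nu/k)\le5e^{-u}$ for all $u>0$, and integration gives
\[
(\E Y^r)^{1/r}\le\frac{2C\Lambda_n}k\bigl(5\Gamma(r+1)\bigr)^{1/r}\le10C\Lambda_n .
\]
Since $J_n\le2Y+4Z+4C\Lambda_n$, the result follows from Minkowski's inequality.
\end{proof}

\end{document}
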